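\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\done}{\begin{flushright}\textit{q.e.d.}\end{flushright}}

\begin{document}

\begin{center}
\Large\textbf{The efficiency bound for group average treatment effect curves and an adaptive estimator that attains it}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Group average treatment effects are usually estimated by smoothing the doubly robust score on a few covariates. Semiparametric theory cannot tell whether this is efficient, because the target is a curve. This paper derives the missing efficiency bound, namely the exact constant of the local minimax integrated squared error over all estimators. Linear smoothing of the doubly robust score can attain the bound if and only if the shape of the effect varies across individuals by at least an explicit threshold. Below the threshold it can waste an arbitrarily large share of the sample. Efficiency then calls for inverse probability weights at low frequencies and overlap weights at high frequencies. We construct an estimator with machine learning first stages that attains the bound on both sides of the threshold. It requires no bandwidth choice and no knowledge of any smoothness parameter.
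\end{abstract}

\textbf{JEL classification:} C14, C21\\
\textbf{Keywords:} causal machine learning, group average treatment effects, efficiency bound, overlap weights, adaptive estimation

\section{Introduction}

Applied researchers increasingly report how a causal effect changes with one or two variables, such as age, while adjusting for many more. The resulting curve is the Group Average Treatment Effect (GATE). The standard way to estimate it is to compute the augmented inverse probability weighting (AIPW) score of the Average Treatment Effect (ATE) and to smooth it on the variables of interest. Lee, Okui and Whang (2017) do so with parametric first stages, building on Abrevaya, Hsu and Lieli (2015). Zimmert and Lechner (2019) and Fan, Hsu, Lieli and Zhang (2022) allow for machine learning first stages. Semenova and Chernozhukov (2021), Kennedy (2023) and Baybutt and Navjeevan (2023) cover other smoothers and weaker conditions. The typical theorem of this literature says that the estimator behaves as if the true score were observed.

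Such a theorem does not say whether the true score is the right variable to smooth. Zimmert and Lechner (2019, Section 2.2) raise this issue. They ask which transformation of the outcome reaches the variance lower bound, observe that semiparametric theory supplies no such bound for the GATE, and borrow Hahn's (1998) efficient score for the ATE instead. They also leave data-driven smoothing as an open problem. We answer both questions for integrated squared error.

First, we derive the efficiency bound (Theorem 1). It is governed by a variance $\Sigma^*$ that averages a bias--variance frontier over frequencies, and it lies between Hahn's variance and the variance under overlap weights. Second, a single estimator attains the bound for every integer order of smoothness and all smoothness constants, under the usual product condition on the first stages (Theorem 2). Third, we determine when the standard approach can be efficient (Theorem 3). Roughly, the curvature of the effect has to vary across individuals at least as much as their noise level does. Otherwise every linear smoother of the AIPW score is inefficient, even with known nuisance functions, and the loss can be arbitrarily large.

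Existing optimality theory for heterogeneous effects concerns rates, mostly for the effect given all covariates (Kennedy, Balakrishnan, Robins and Wasserman, 2024; Hou and Li, 2026; Kim, 2026; Liu and Neykov, 2026). Mou, Ding, Wainwright and Bartlett (2023) give instance-dependent bounds for scalar functionals, up to constant factors. Efficiency is a question about exactly these factors. Exact constants for curves go back to Pinsker (1980). The closest results we know are due to Efromovich. In Efromovich (2011), responses are missing at random given the regressor itself, so no confounder has to be averaged out. In Efromovich (2013), an auxiliary covariate affects the noise but not the mean, and he obtains the harmonic mean of the variances that appears at one end of our bound. To our knowledge, neither the bound nor the threshold was known when confounders also modify the effect.

Several ingredients are borrowed. Overlap weights are due to Crump, Hotz, Imbens and Mitnik (2006) and Li, Morgan and Zaslavsky (2018), and they underlie the R-learner of Nie and Wager (2021). Used alone, they generally change the estimand. The trade-off between worst-case bias and variance for a single functional is studied by Donoho (1994), and for the ATE under bounded heterogeneity by Kwon and Sun (2025). Our lower bound uses localized priors as in Golubev and Nussbaum (1990). The idea of reaching exact constants by aggregation on a small hold-out sample is taken from Rigollet and Tsybakov (2007).

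Section 2 sets up the model and defines the bound. Section 3 shows that it is a lower bound and that it is attainable. Section 4 compares it with existing estimators, and Section 5 concludes. All proofs are in the Appendix.

\section{Methodology}

\subsection{Notation}

We observe $N$ independent copies of $(Y,D,X)$, where $Y$ is the outcome, $D$ is a binary treatment and $X=(Z,V)$. The variables of interest $Z$ lie in $\Zc=[0,1]^\lambda$ with $\lambda$ fixed. The other confounders $V$ lie in an arbitrary measurable space. The distribution, including the dimension of $V$, may change with $N$. We write $\E_z$, $\Var_z$ and $\Cov_z$ for moments given $Z=z$.

Let $p(x)$ be the propensity score, and let $m_d(x)$ and $\sigma_d^2(x)$ be the mean and variance of $Y$ given $X=x$ and $D=d$. The individualized effect is $\delta=m_1-m_0$. The AIPW score is $\psi=\delta(X)+R$, where
\[
R=\frac{D(Y-m_1(X))}{p(X)}-\frac{(1-D)(Y-m_0(X))}{1-p(X)}.
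\]
Its two variance components are
\[
s(x)=\E[R^2|X=x]=\frac{\sigma_1^2(x)}{p(x)}+\frac{\sigma_0^2(x)}{1-p(x)}
\qquad\text{and}\qquad \omega(z)=\Var_z\delta(X).
\]
With potential outcomes $Y^0$ and $Y^1$, the GATE is $\tau(z)=\E_z[Y^1-Y^0]$. We judge estimators by $\MISE(\hat\tau)=\E\|\hat\tau-\tau\|^2$, where $\|\cdot\|$ is the $L_2$ norm under the distribution of the covariates.

The array of all $i$-th order weak derivatives with respect to $z$ is $\nabla^i$. Its Euclidean norm is $|\cdot|$, and its variance is the sum of the variances of its entries.

\subsection{Identification and smoothness}

The integer $r\ge1$ and the positive constants $L$, $M$ and $C$ do not depend on $N$. We put $h=N^{-1/(2r+\lambda)}$, so that $h^{2r}$ is the usual nonparametric rate.

\begin{assumption}[Selection on observables]
$(Y^0,Y^1)\perp D\,|\,X$, $Y=DY^1+(1-D)Y^0$ and $1/C\le p\le1-1/C$.
\end{assumption}

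This gives $\tau(z)=\E_z\delta(X)=\E_z\psi$.

\begin{assumption}[Regularity]
$|Y|\le C$. The variable $Z$ has a density $f$. Given $Z=z$, the variable $V$ has a density $q(z,\cdot)$ with respect to a probability measure $Q$. The functions $f$, $q$ and $s$ take values in $[1/C,C]$, and each $g\in\{f,q,s,\delta\}$ satisfies
\[
|g(z,v)-g(z',v)|\le C(|z-z'|+1/N)^{1/C}.
\]
\end{assumption}

\begin{assumption}[Smoothness of the GATE]
$\E|\nabla^r(\tau-\tau_0)(Z)|^2\le L^2$ for some function $\tau_0$ whose derivatives of orders $0,\dots,r+1$ are bounded by $C$.
\end{assumption}

\begin{assumption}[Smoothness of individualized effects]
$\E\Var[\nabla^r(\delta-\delta_0)(X)\,|\,Z]\le M^2$ for some function $\delta_0$ whose $z$-derivatives of orders $0,\dots,r+1$ are bounded by $C$. Further, $\E|\nabla^i\delta(X)|^2\le C$ and $|\nabla^iq|\le C$ for $i\le r$.
\end{assumption}

The leading case is $\tau_0=\delta_0=0$. Allowing other, unknown centres lets us state the bound locally at a given distribution. Nothing is assumed about smoothness or sparsity in $v$, and $C$ does not enter the bound.

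Assumption 3 is the kind of smoothness used in the GATE literature. For $r=2$, the constant $L$ bounds the curvature of the GATE, while $M$ bounds how much curvature differs between individuals with the same $Z$. If $\delta(z,v)=g_1(z)+g_2(v)$, then $M$ can be taken arbitrarily small, however complicated $g_2$ is. Our estimator will remain efficient when Assumption 4 is dropped.

\subsection{A family of transformations}

Besides $\psi$, any variable $\delta(X)+u(X)R$ identifies the GATE. Normalize $\E_zu=1$. The conditional variance $\omega+\E_z[su^2]$ falls when noisy individuals receive less weight. The price is sensitivity to $\delta$. If $\tilde\delta$ is used in its place, then
\[
\E_z[\tilde\delta+u(\psi-\tilde\delta)]=\tau(z)+\Cov_z(u,\delta-\tilde\delta).
\]
At low frequencies in $z$ this bias is large. At high frequencies it is limited by $M$, provided $\tilde\delta$ varies slowly in $z$. A smoother also shrinks each frequency by some factor $a$, which causes a bias limited by $L$. Writing $w=au$ leads to the following trade-off.

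\begin{definition}[Frontier]
For $\alpha,\beta>0$, with the minimum taken over square integrable functions $w(V)$,
\[
\Psi_z(\alpha,\beta)=\min\left\{\omega(z)(\E_zw)^2+\E_z[sw^2]\;:\;\frac{(1-\E_zw)^2}{\alpha}+\frac{\Var_zw}{\beta}\le1\right\}.
\]
\end{definition}

Lemma 1 in the Appendix shows that the minimizer is a multiple of
\[
u_\mu(z,v)=\frac{(s(z,v)+\mu)^{-1}}{\E_z[(s(X)+\mu)^{-1}]},\qquad\mu\in[0,\infty].
\]
The limit $u_\infty=1$ gives AIPW. Under homoskedasticity, $u_0\propto p(1-p)$ gives overlap weights. With $H(z)=\Var_z\psi=\omega(z)+\E_zs$, the integrated variances of these two extremes are
\[
\Sigma_H=\int_\Zc H(z)\,dz,\qquad
\Sigma_O=\int_\Zc\left(\omega(z)+\frac1{\E_z[1/s]}\right)dz.
\]

\begin{definition}[Efficiency bound]
Let $\gamma=\lambda/r$. The efficient variance is
\[
\Sigma^*=\inf_{\rho>0}\Big(1+\rho\frac{M^2}{L^2}\Big)^{\gamma/2}\Sigma(\rho),\qquad
\Sigma(\rho)=\frac{\gamma(\gamma+1)(\gamma+2)}2\int_\Zc\int_0^1\Psi_z(t^2,\rho t^2)\,t^{\gamma-1}dt\,dz.
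\]
With $v_\lambda$ the volume of the unit ball in $\mathbb R^\lambda$, the risk constant of a variance $\Sigma$ is
\[
\Rc(\Sigma)=\frac{\gamma+2}{\gamma}\left(\frac{\gamma\,v_\lambda L^\gamma\,\Sigma}{(2\pi)^\lambda(\gamma+1)(\gamma+2)}\right)^{2/(\gamma+2)}.
\]
\end{definition}

$\Rc(\Sigma)$ is Pinsker's constant for an ordinary regression with noise variance $\Sigma$. The risk $h^{2r}\Rc(\Sigma)$ depends on $\Sigma$ and $N$ only through $\Sigma/N$. Ratios of variances are therefore ratios of required sample sizes, as in semiparametric theory.

The variable $t$ indexes frequency. By Lemma 1, the optimal $\mu$ tends to infinity as $t\to0$ and to zero as $t\to1$. The weights thus pass from AIPW at the lowest frequencies to overlap weights at the highest frequencies that are retained.

\section{Main results}

\subsection{The lower bound}

No estimator can improve on $\Sigma^*$, even in a shrinking neighbourhood of a known distribution and with a known propensity score.

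\begin{theorem}
Let $P_0$ be a fixed distribution that satisfies Assumptions 1 and 2 for all $N$, and whose $q$ and $\delta$ have bounded $z$-derivatives up to order $r+1$. Compute $\Sigma^*$ under $P_0$. For every $\varepsilon>0$ there are sets $\mathcal P_N$ of distributions that satisfy Assumptions 1--4 with a common $C$, such that
\[
\liminf_{N\to\infty}\;h^{-2r}\inf_{\hat\tau}\sup_{P\in\mathcal P_N}\MISE_P(\hat\tau)\;\ge\;\Rc(\Sigma^*)-\varepsilon,
\]
where the infimum is over all estimators. Every $P\in\mathcal P_N$ has the same $p$ and $f$ as $P_0$. Uniformly over $\mathcal P_N$, we have $\|dP/dP_0-1\|_\infty=O(h^r)$, and the efficient variance of $P$ converges to $\Sigma^*$.
\end{theorem}

\subsection{GATE estimation}

\subsubsection{Proposed estimator}

The best weights depend on the frequency, on $z$ and on the unknown $(r,L,M)$. We learn them by computing many simple curves and combining these by least squares.

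For an integer $J\ge2$, divide $\Zc$ into $J^\lambda$ equal cubes, called cells. The core of a cell is the concentric cube whose side is shorter by the factor $1-1/J$. For cell $j$, fix an infinitely differentiable window $\chi_j$ with values in $[0,1]$ that equals one on the core and has compact support in the interior of the cell. Let $e_k(z)=\exp(2\pi\mathrm{i}k'z)$ for $k\in\mathbb Z^\lambda$. Write $S_\Lambda G=\sum_{|k|\le\Lambda}\langle G,e_k\rangle e_k$ for a Fourier partial sum, with the Lebesgue inner product.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Procedure 1.} Efficient GATE estimation
\begin{enumerate}
\item Set aside subsamples $\mathcal I_1$ and $\mathcal I_2$ of size $\lfloor N/F\rfloor$ each, where $F\le\log N$ tends to infinity arbitrarily slowly. Call the rest $\mathcal I_3$.
\item On $\mathcal I_1$, estimate $p$, $m_0$, $m_1$ and $s$ by any method. Form the plug-in versions $\hat\delta$ and $\hat\psi$.
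\item \textbf{for} every integer $2\le J\le\log N$, every polynomial degree up to $\log N$ and every $b\in\{2^{-1},2^{-2},\dots\}$ with $b\ge1/N$ \textbf{do}
\begin{enumerate}
\item Let $\tilde\delta$ and $\tilde s$ be the averages of $\hat\delta(\cdot,V)$ and $\hat s(\cdot,V)$ over the cell that contains $Z$. Form the outcomes
\[
\hat\psi,\qquad\hat\psi-\tilde\delta,\qquad\frac{\hat\psi-\tilde\delta}{\tilde s+\mu}\quad\text{for }\mu\in\{0,1/J,2/J,\dots,J\}.
\]
\item Divide $\Zc$ into boxes of side $b$. On $\mathcal I_3$, regress each outcome $U$ on a separate polynomial in $Z$ in each box. Call the fit $\hat G_U$.
\item Store $\hat G_{\hat\psi}$, set to zero on the cores. For all $j$, all $U$ and all $\Lambda=(1+1/J)^i\le N$ with $i=0,1,\dots$, store $S_\Lambda(\chi_j\hat G_U)$, set to zero outside core $j$.
\end{enumerate}
\textbf{end}
\item On $\mathcal I_2$, regress $\hat\psi$ on all stored curves. Let $\hat\tau$ be the fit, clipped at $\pm\log N$.
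\end{enumerate}
All regressions use the minimum-norm least squares solution.
\end{minipage}}
\end{center}

Only $O((\log N)^{\lambda+7})$ curves are stored. By convexity, averaging $\hat\tau$ over several sample splits cannot increase its risk.

\subsubsection{Asymptotic results}

\begin{assumption}[Coupled convergence]
The first stages satisfy $1/C\le\hat p\le1-1/C$, $|\hat m_d|\le C$ and $1/C\le\hat s\le C$. Further,
\begin{itemize}
\item[(i)] $\E[\|\hat p-p\|^2+\|\hat m_0-m_0\|^2+\|\hat m_1-m_1\|^2+\|\hat s-s\|^2]\to0$, and
\item[(ii)] $\E\|\Pi\|^2=o(h^{2r})$, where $\Pi(z)=\E_z[\,|\hat p-p|(|\hat m_0-m_0|+|\hat m_1-m_1|)\,]$ with the first stages held fixed.
\end{itemize}
\end{assumption}

Part (ii) is the usual kind of product condition for smoothing the AIPW score (cf.\ Kennedy, 2023). It holds if the product of the $L_4$ errors is $o(N^{-r/(2r+\lambda)})$ in mean square. The additional nuisance function $s$ only has to be estimated consistently.

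\begin{theorem}
Along every sequence of distributions that satisfies Assumptions 1--5, Procedure 1 obeys
\[
h^{-2r}\MISE(\hat\tau)\le\Rc(\Sigma^*)+o(1).
\]
Without Assumption 4, the same holds with $\Sigma_H$ in place of $\Sigma^*$.
\end{theorem}

On the sets $\mathcal P_N$ of Theorem 1, the nuisance functions of $P_0$ form a first stage that satisfies Assumption 5. The two theorems therefore match, and $\Rc(\Sigma^*)$ is the exact local minimax constant. Procedure 1 uses none of $r$, $L$ and $M$, so it is efficient for all their values at once.

\section{Comparison with other estimators}

\subsection{When is the AIPW score efficient?}

An \emph{oracle AIPW smoother} has the form $\sum_{i}w_i(z)\psi_i$, where the $\psi_i$ are the true scores and the weights depend on the data only through $Z_1,\dots,Z_N$. For non-random tuning parameters, the kernel, local polynomial and series estimators of the literature aim to mimic such a smoother. Define
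\[
\kappa^2=\frac1{\Sigma_H}\int_\Zc\frac{\Var_zs(X)}{H(z)}\,dz.
\]
If $\omega=0$ and $s(X)$ is independent of $Z$, then $\kappa$ is the coefficient of variation of $s(X)$.

\begin{theorem}
Let $P_0$ be as in Theorem 1.
\begin{itemize}
\item[(i)] $\Sigma_O\le\Sigma^*\le\Sigma_H$, and $\Sigma^*\to\Sigma_O$ as $M/L\to0$.
\item[(ii)] $\Sigma^*=\Sigma_H$ if and only if $M/L\ge\kappa$.
\item[(iii)] For every $M>0$, the inequality of Theorem 1 holds with $\Sigma_H$ in place of $\Sigma^*$ when the infimum is taken over oracle AIPW smoothers.
\item[(iv)] For any fixed $r$, $\lambda$, $L$ and $M$, the ratio $\Sigma_H/\Sigma^*$ is unbounded over $P_0$.
\end{itemize}
\end{theorem}

Taking $M$ large shows that $\Sigma_H$ is the bound when smoothness is assumed for the GATE alone. In that model, the score chosen by Zimmert and Lechner (2019) is the right one. It ceases to be so exactly when $M/L$ falls below $\kappa$. By Theorem 2, the researcher does not need to know which case applies.

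\subsection{Illustrative example}

Suppose that, at every $z$, 90\% of individuals have propensity score $0.5$ and 10\% have propensity score $0.01$. Let the outcome variances be one and let $\omega=0$. Then $s$ is $4$ or about $101$, and
\[
\Sigma_H\approx13.7,\qquad\Sigma_O\approx4.4,\qquad\kappa\approx2.1.
\]
AIPW smoothers are inefficient unless $M$ is more than twice $L$. If the effect is nearly additive in $Z$ and $V$, they need about three times as many observations as Procedure 1 to reach the same asymptotic worst-case risk.

\section{Conclusion}

The GATE curve has an efficiency bound, and it can be attained without choosing a bandwidth. The bound generally differs from the one suggested by the ATE, because a curve permits different weights at different frequencies.

Our results are asymptotic and concern the worst-case integrated error. They assume strict overlap, bounded outcomes and a bounded conditional density of the confounders. They do not provide confidence bands. Procedure 1 stores enough curves to cover all smoothness classes, and the choice of a smaller collection for moderate samples remains to be studied.

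\section*{References}
{\small
Abrevaya, J., Hsu, Y.-C. and Lieli, R. (2015). Estimating conditional average treatment effects. \emph{Journal of Business \& Economic Statistics} 33, 485--505.

Baybutt, A. and Navjeevan, M. (2023). Doubly-robust inference for conditional average treatment effects with high-dimensional controls. arXiv:2301.06283.

Crump, R., Hotz, V. J., Imbens, G. and Mitnik, O. (2006). Moving the goalposts: Addressing limited overlap in the estimation of average treatment effects by changing the estimand. NBER Technical Working Paper 330.

Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.

Efromovich, S. (2011). Nonparametric regression with responses missing at random. \emph{Journal of Statistical Planning and Inference} 141, 3744--3752.

Efromovich, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. \emph{Annals of Statistics} 41, 1542--1568.

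Fan, Q., Hsu, Y.-C., Lieli, R. and Zhang, Y. (2022). Estimation of conditional average treatment effects with high-dimensional data. \emph{Journal of Business \& Economic Statistics} 40, 313--327.

Forster, J. and Warmuth, M. (2002). Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences} 64, 76--102.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Golubev, G. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. \emph{Annals of Statistics} 18, 758--778.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623.

Kennedy, E. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electronic Journal of Statistics} 17, 3008--3049.

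Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics} 52, 793--816.

Kim, S.-J. (2026). Structure-adaptive estimation of heterogeneous treatment effects with kernel methods. arXiv:2602.18958.

Kwon, S. and Sun, L. (2025). Estimating treatment effects under bounded heterogeneity. Working paper.

Lee, S., Okui, R. and Whang, Y.-J. (2017). Doubly robust uniform confidence band for the conditional average treatment effect function. \emph{Journal of Applied Econometrics} 32, 1207--1225.

Li, F., Morgan, K. and Zaslavsky, A. (2018). Balancing covariates via propensity score weighting. \emph{Journal of the American Statistical Association} 113, 390--400.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Mou, W., Ding, P., Wainwright, M. and Bartlett, P. (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

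Mourtada, J., Va\v{s}kevi\v{c}ius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. \emph{Mathematical Statistics and Learning} 4, 253--292.

Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. \emph{Biometrika} 108, 299--319.

Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission} 16, 120--133.

Rigollet, P. and Tsybakov, A. (2007). Linear and convex aggregation of density estimators. \emph{Mathematical Methods of Statistics} 16, 260--280.

Semenova, V. and Chernozhukov, V. (2021). Debiased machine learning of conditional average treatment effects and other causal functions. \emph{Econometrics Journal} 24, 264--289.

Zimmert, M. and Lechner, M. (2019). Nonparametric estimation of causal heterogeneity under high-dimensional confounding. arXiv:1908.08779.
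}

\appendix
\section{Proof of Theorems}

\subsection{Preliminaries}

Write $\iint$ for $(2\pi)^{-\lambda}\int_\Zc\int_{\mathbb R^\lambda}d\xi\,dz$. We use the representation
\begin{equation}\label{eq:rep}
\Rc(\Sigma^*)=\inf_{\alpha,\beta>0}\Big\{\alpha L^2+\beta M^2+\iint\Psi_z\big(\alpha|\xi|^{2r},\beta|\xi|^{2r}\big)\Big\}.
\end{equation}
To verify it, put $\beta=\rho\alpha$ and substitute $t=\sqrt\alpha|\xi|^r$. The integrand vanishes for $t\ge1$, where $w=0$ is feasible. The expression in braces becomes
\[
\alpha(L^2+\rho M^2)+\alpha^{-\gamma/2}\frac{2v_\lambda\Sigma(\rho)}{(2\pi)^\lambda(\gamma+1)(\gamma+2)}.
\]
Minimizing over $\alpha$ and then over $\rho$ gives \eqref{eq:rep}. Since $\int_0^1(1-t)^2t^{\gamma-1}dt=2/\{\gamma(\gamma+1)(\gamma+2)\}$, the same calculation gives
\begin{equation}\label{eq:repH}
\Rc(\Sigma_H)=\inf_{\alpha>0}\Big\{\alpha L^2+\iint H(z)\big(1-\sqrt\alpha|\xi|^r\big)_+^2\Big\}.
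\end{equation}

Define the following bounded functions of $(z,\mu)$:
\[
\ell=\omega+\E_z[su_\mu],\qquad I=\omega+\E_z[su_\mu^2],\qquad K=\Var_z(su_\mu).
\]
Both $\ell$ and $I$ are at least $1/C$.

\begin{lemma}
Let $\alpha<1$. The minimizer in Definition 1 is $w=au_\mu$ with $0<a<1$ and $\mu=a\ell\alpha/\{(1-a)\beta\}$. For this $\mu$ and some $\varsigma\ge0$,
\begin{equation}\label{eq:saddle}
\frac{\varsigma^2\ell^2}{1+\varsigma^2I}-\varsigma^2(\alpha\ell^2+\beta K)=a^2I=\Psi_z(\alpha,\beta).
\end{equation}
Further, $a\to1$ as $\alpha\to0$ and $a\to0$ as $\alpha\to1$. For $\alpha\ge1$, \eqref{eq:saddle} holds with $a=\varsigma=0$.
\end{lemma}

\textit{Proof.} The objective is strictly convex and coercive, the constraint is convex, and $w=1$ is strictly feasible. Hence there is a unique minimizer. With $a=\E_zw$ and a multiplier $\nu\ge0$, it satisfies
\begin{equation}\label{eq:kkt}
\omega a+sw=\nu\{(1-a)/\alpha-(w-a)/\beta\}.
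\end{equation}
The unconstrained minimizer $w=0$ is infeasible, so $\nu>0$ and the constraint binds. By \eqref{eq:kkt}, $w(s+\nu/\beta)$ is constant. Thus $w=au_\mu$ with $\mu=\nu/\beta$.

Taking means and variances in \eqref{eq:kkt} gives $a\ell=\nu(1-a)/\alpha$ and $a^2K=\nu^2\Var_z(w)/\beta^2$. This yields $0<a<1$, the formula for $\mu$, and $a^2(\alpha\ell^2+\beta K)=\nu^2$. Multiplying \eqref{eq:kkt} by $1-w$ and taking means gives $a\ell-a^2I=\nu$. With $\varsigma^2=a^2/\nu$, the left side of \eqref{eq:saddle} is therefore $a\ell-\nu=a^2I$.

The limits follow from $a\ge1-\sqrt\alpha$ and from $a^2I\le H(1-\sqrt\alpha)^2$, which holds because the constant $1-\sqrt\alpha$ is feasible.
\done

\subsection{Proof of Theorem 1}

Unless indicated otherwise, moments and nuisance functions refer to $P_0$. Its effect functions serve as $\tau_0$ and $\delta_0$. By Assumption 2, $\ell$, $I$ and $K$ are continuous on the compact set $\Zc\times[0,\infty]$.

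\textit{Choosing the prior variances}\\
A \emph{plan} is a pair of measurable functions $\varsigma(z,\xi)\ge0$ and $\mu(z,\xi)\in[0,\infty]$, where $\varsigma$ is bounded and has compact support. Its value is
\[
(T_0,T_1,T_2)=\iint\Big(\frac{\varsigma^2\ell^2}{1+\varsigma^2I},\;\varsigma^2\ell^2|\xi|^{2r},\;\varsigma^2K|\xi|^{2r}\Big).
\]
For $\alpha,\beta>0$ we have
\begin{equation}\label{eq:dual}
\sup_{\text{plans}}\,(T_0-\alpha T_1-\beta T_2)\ge\iint\Psi_z\big(\alpha|\xi|^{2r},\beta|\xi|^{2r}\big).
\end{equation}
Indeed, enumerate a dense set of pairs $(\varsigma,\mu)$, starting with one that has $\varsigma=0$. At each $(z,\xi)$ with $|\xi|\le i$, use the best of the first $i$ pairs. Lemma 1 and monotone convergence as $i\to\infty$ give \eqref{eq:dual}.

The set of values is convex. To see this, use one plan on a measurable set and another plan on its complement, and apply Lyapunov's theorem that an atomless finite vector measure has convex range.

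Let $T^*$ be the supremum of $T_0$ subject to $T_1\le L^2$ and $T_2\le M^2$. We claim that $T^*\ge\Rc(\Sigma^*)$, and may assume $T^*<\infty$. The zero plan is strictly feasible, so Lagrange duality gives $\alpha,\beta\ge0$ with
\[
T^*=\alpha L^2+\beta M^2+\sup_{\text{plans}}(T_0-\alpha T_1-\beta T_2).
\]
Raising both multipliers by $\epsilon>0$ raises the right side by at most $\epsilon(L^2+M^2)$. The claim now follows from \eqref{eq:dual} and \eqref{eq:rep}.

Take a nearly optimal plan, shrink $\varsigma$ slightly, and approximate the plan almost everywhere by continuous ones. By dominated convergence we obtain a continuous plan with
\[
T_0>\Rc(\Sigma^*)-\varepsilon/2,\qquad T_1<L^2,\qquad T_2<M^2.
\]

\textit{The submodel}\\
Fix a small $\eta>0$ and then a large $A$. Take a smooth $\chi$ with compact support in $(-\eta,1+\eta)^\lambda$ and $\sum_{i\in\mathbb Z^\lambda}\chi^2(\cdot+i)=1$. By periodicity, the functions
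\[
\phi_k(y)=\chi(y)\{\cos(2\pi k'y)+\sin(2\pi k'y)\},\qquad k\in\mathbb Z^\lambda,
\]
are orthonormal on $\mathbb R^\lambda$. Pack $\Zc$ with a grid of disjoint cubes $z_j+Ah(-\eta,1+\eta)^\lambda$, and put
\[
\phi_{jk}(z)=(Ah)^{-\lambda/2}\phi_k\big((z-z_j)/(Ah)\big),\qquad\xi_k=2\pi k/A.
\]
A subscript $jk$ on $\varsigma$, $\mu$, $\ell$, $I$ or $K$ means evaluation along the plan at $(z_j,\xi_k)$. We keep only pairs with $\varsigma_{jk}>0$. Their number per cube is bounded in $N$. Leibniz's rule gives
\begin{equation}\label{eq:phi}
h^{2r}\int|\nabla^r\phi_{jk}|^2=|\xi_k|^{2r}+O(1/A).
\end{equation}
For continuous $G$ with compact support, as first $N\to\infty$ and then $A\to\infty$,
\begin{equation}\label{eq:riemann}
h^\lambda\sum_{j,k}G(z_j,\xi_k)\to(1+2\eta)^{-\lambda}\iint G.
\end{equation}

Let $\theta_{jk}=\varsigma_{jk}\{Nf(z_j)\}^{-1/2}\zeta_{jk}$. The $\zeta_{jk}$ are independent draws from a smooth, compactly supported density with mean zero, variance one and Fisher information at most $1+\eta$. A smoothly truncated and rescaled normal density will do. With $g_{jk}(v)=(su_{\mu_{jk}})(z_j,v)$, define
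\[
c(z)=\sum_{j,k}\theta_{jk}\phi_{jk}(z),\qquad g(z,v)=\sum_{j,k}\theta_{jk}\phi_{jk}(z)g_{jk}(v),
\]
\[
\frac{dP_\theta}{dP_0}=\big\{1+c(Z)(\delta_0(X)-\tau_0(Z))\big\}\big\{1+g(X)R/s(X)\big\}.
\]
Since $(Nh^\lambda)^{-1/2}=h^r$, the $i$-th derivatives of $c$ and $g$ are uniformly $O(h^{r-i})$. The first factor has mean one given $Z$, and the second has mean one given $(X,D)$. Hence, for large $N$, $P_\theta$ is a distribution with the same $f$ and $p$ as $P_0$. We draw its potential outcomes independently of $D$ given $X$. Direct calculation gives
\[
q_\theta=q\{1+c(\delta_0-\tau_0)\},\qquad\delta_\theta=\delta_0+g,\qquad s_\theta=s+O(h^r),
\]
\begin{equation}\label{eq:tau}
\tau_\theta=\tau_0+c\,\omega+\E_zg+c\,\E_z[g(\delta_0-\tau_0)].
\end{equation}
So all conditions involving $C$ in Assumptions 1--4 hold for a large enough $C$.

\textit{The smoothness constraints}\\
The $r$-th derivative of the last term in \eqref{eq:tau} is $O(h^r)$. The functions $\omega$ and $z\mapsto\E_zg_{jk}(V)$ have bounded derivatives. Therefore, uniformly,
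\[
\nabla^r(\tau_\theta-\tau_0)=\sum_{j,k}\theta_{jk}\ell_{jk}\nabla^r\phi_{jk}+O(h),\qquad
\nabla^r(\delta_\theta-\delta_0)=\sum_{j,k}\theta_{jk}g_{jk}\nabla^r\phi_{jk}.
\]
Consider the two quantities bounded by $L^2$ and $M^2$ in Assumptions 3 and 4. On cube $j$, replace $f$ and $q_\theta$ by $f(z_j)$ and $q(z_j,\cdot)$. Up to a uniform $o(1)$, each quantity is then a sum over cubes of independent terms of size $O(h^\lambda)$.

By \eqref{eq:phi} and \eqref{eq:riemann}, the prior means of these sums approach $(1+2\eta)^{-\lambda}T_1<L^2$ and $(1+2\eta)^{-\lambda}T_2<M^2$. For large $A$, Hoeffding's inequality shows that both constraints hold except with prior probability exponentially small in $h^{-\lambda}$. Let $\mathcal P_N$ consist of the $P_\theta$ for which they hold. Estimators can be clipped at $\pm2C$ without increasing their risk, so the excluded $\theta$ contribute $o(h^{2r})$ to the Bayes risk.

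\textit{Bounding the Bayes risk}\\
We use the van Trees inequality (Gill and Levit, 1995). Take a smooth scalar model with information $i(\theta)$ per observation, and a smooth, compactly supported prior with information $i_0$. Then every estimator of a smooth function $G(\theta)$ has Bayes risk at least $(\E G')^2/(N\E i+i_0)$.

Apply this to $\theta_{jk}$, given the other coordinates, with $G=\langle\tau_\theta,\phi_{jk}\rangle$. By \eqref{eq:tau}, $G'=\ell_{jk}+o(1)$. The score is $\phi_{jk}(Z)\{\delta_0-\tau_0+g_{jk}R/s+o(1)\}$, so $i=f(z_j)I_{jk}+o(1)$. Also $i_0\le(1+\eta)Nf(z_j)/\varsigma_{jk}^2$. All remainders are uniform. Bessel's inequality on each cube now bounds the Bayes risk from below by
\[
(1-o(1))\sum_{j,k}f(z_j)\,\E\langle\hat\tau-\tau_\theta,\phi_{jk}\rangle^2
\ge\frac{1-o(1)}{(1+\eta)N}\sum_{j,k}\frac{\varsigma_{jk}^2\ell_{jk}^2}{1+\varsigma_{jk}^2I_{jk}}.
\]
Since $1/N=h^{2r+\lambda}$, \eqref{eq:riemann} shows that $h^{-2r}$ times the right side approaches $(1+\eta)^{-1}(1+2\eta)^{-\lambda}T_0$. For small $\eta$ this exceeds $\Rc(\Sigma^*)-\varepsilon$.

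\textit{Convergence of the efficient variance}\\
The functions $q$, $s$ and $\omega$ of $P_\theta$ and $P_0$ differ uniformly by $o(1)$. Take the minimizer $w$ under one of these distributions, which is bounded by Lemma 1. Adding a constant of size $o(1)$ restores its mean under the other. Its variance then changes by a factor $1+o(1)$, and the objective changes by $o(1)$. As $\Sigma(\rho)\ge1/C$, the ratio of the two efficient variances tends to one.
\done

\subsection{Proof of Theorem 2}

Fix $\varepsilon>0$. The objective in \eqref{eq:rep} is bounded at $(1,1)$ and is at least $\alpha L^2+\beta M^2$. It grows by at most $\epsilon(L^2+M^2)$ when both arguments are raised by $\epsilon$. We can therefore choose $(\alpha,\beta)$ within $\varepsilon$ of the infimum and inside a compact subset of $(0,\infty)^2$ that does not depend on $N$.

Fix also $\eta>0$ and $J$. Generic constants $C$ may depend on $\varepsilon$ and $\eta$, but not on $N$ or $J$. We write $o_*(1)$ for terms whose expected absolute value vanishes as first $N\to\infty$ and then $J\to\infty$. Let $n=|\mathcal I_3|$, so that $n/N\to1$. For large $N$, the form of the score gives $|\hat\psi|\le\log N$ and
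\begin{equation}\label{eq:score}
|\hat\psi-\psi|\le C\Big(|\hat p-p|+\sum_d|\hat m_d-m_d|\Big),\qquad
|\E[\hat\psi-\psi|X,\mathcal I_1]|\le C|\hat p-p|\sum_d|\hat m_d-m_d|.
\end{equation}

\textit{Reduction to one element of the span}\\
This leave-one-out argument follows Forster and Warmuth (2002) and Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy (2021). Condition on $\mathcal I_1$ and $\mathcal I_3$, and add one independent observation to $\mathcal I_2$. In the enlarged regression, let $\epsilon_i$ be the residuals and $\pi_i$ the leverages. Let $d_i$ be the squared error at observation $i$ of the clipped fit that omits $i$.

If $\pi_i<1$, the unclipped leave-one-out residual is $\epsilon_i/(1-\pi_i)$. So in all cases $(1-\pi_i)^2d_i\le\epsilon_i^2$. Since $d_i\le4\log^2N$, it follows that $d_i\le\epsilon_i^2+8\pi_i\log^2N$. The leverages sum to at most the number of stored curves.

Now average over $i$ and use exchangeability and the optimality of least squares. With $\bar\tau(z)=\E_z[\hat\psi|\mathcal I_1]$, we obtain
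\[
\E\|\hat\tau-\bar\tau\|^2\le\E\|\tau^\circ-\bar\tau\|^2+O\big((\log N)^{\lambda+10}/N\big)
\]
for every $\tau^\circ$ in the span of the stored curves that does not depend on $\mathcal I_2$. By \eqref{eq:score}, $\E\|\bar\tau-\tau\|^2=o(h^{2r})$. It thus suffices to bound the risk of one such $\tau^\circ$. Its coefficients may depend on the unknown distribution.

\textit{The piecewise polynomial fits}\\
We use degree $r-1$. The box side is $b_1\asymp h/\log N$ for the cores and $b_2\asymp J^{-1/(2r+\lambda)}h$ elsewhere. On a box of side $b$, let $\varphi$ be a Lebesgue-orthonormal polynomial basis, so that $|\varphi|\le Cb^{-\lambda/2}$. Let $\hat\Omega=n^{-1}\sum_{i\in\mathcal I_3}\varphi(Z_i)\varphi(Z_i)'$. The eigenvalues of $\E\hat\Omega$ lie between the infimum and the supremum of $f$ on the box.

As $nb^\lambda$ exceeds a positive power of $N$, Bernstein's inequality and a union bound show that all $\hat\Omega$ are within $1/\log N$ of their means with probability at least $1-N^{-2}$. Off this event we take $\tau^\circ=0$, at a cost of $O(N^{-2})$. We now work on the event. Biases and variances are conditional on $\mathcal I_1$ and on the $Z_i$.

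Let $U$ be bounded, and let $\E_zU=G(z)+G_1(z)$ on a union of boxes, with $|G_1|\le C\Pi$. On that union,
\begin{equation}\label{eq:ls}
\Var\hat G_U(z)\le\frac C{nb^\lambda},\qquad
\E\int(\text{mean of }\hat G_U-G)^2\le Cb^{2r}\,\E\!\int|\nabla^rG|^2+o(h^{2r}).
\end{equation}
The first bound follows from those on $\varphi$ and $\hat\Omega^{-1}$. For the second, the Bramble--Hilbert lemma gives a piecewise polynomial within squared $L_2$ distance $Cb^{2r}\int|\nabla^rG|^2$ of $G$. Least squares reproduces this polynomial and contracts the remainder in the empirical norm. On piecewise polynomials, that norm is equivalent to the Lebesgue norm.

Outside the cores, put $\tau^\circ=\hat G_{\hat\psi}$. This region has volume at most $\lambda/J$. By \eqref{eq:ls}, its contribution to the risk is at most
\[
C\{b_2^{2r}+1/(Jnb_2^\lambda)\}+o(h^{2r})=o_*(1)h^{2r}.
\]

\textit{The curve on the cores}\\
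In cell $j$, choose a point $z_j$ at which $\int\Psi_z(\alpha|\xi|^{2r},\beta|\xi|^{2r})d\xi$ is at most its average over the cell. We mostly suppress $j$. Put $\xi_k=2\pi hk$ and $\Lambda_i=(1+1/J)^i$. For $\Lambda_i<|k|\le\Lambda_{i+1}$ let $t_k=2\pi h\Lambda_i$, and for $|k|\le1$ let $t_k=0$. Call $k$ \emph{low} if $t_k<\eta$ and \emph{high} otherwise.

For low $k$, put $a_k=1$ and $u_k=\tilde u_k=1$. For high $k$, let $a_ku_k$ with $u_k=u_{\mu_k}(z_j,\cdot)$ be the minimizer for $\Psi_{z_j}(\alpha t_k^{2r},\beta t_k^{2r})$. If $a_k=0$, take $u_k=\tilde u_k=1$. Otherwise let $\mu'$ be the grid value in step 3(a) nearest to $\mu_k$, and put
\[
\tilde u_k(v)=\frac{(\tilde s(v)+\mu')^{-1}}{\E_{z_j}[(s+\mu')^{-1}]}.
\]
The weight $u_\mu$ is Lipschitz in $\mu$ and satisfies $|u_\mu-1|\le C/\mu$. Hence
\begin{equation}\label{eq:u}
\sup_k|\tilde u_k(v)-u_k(v)|\le C\{1/J+|\tilde s(v)-s(z_j,v)|\}.
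\end{equation}
By Assumptions 2 and 5(i), the squared $L_2(Q)$ norm of the right side, maximized over cells, is $o_*(1)$. Likewise $\|\tilde\delta-\delta\|^2=o_*(1)$.

Define $U_k=\hat\psi+(\tilde u_k-1)(\hat\psi-\tilde\delta)$ and, on the core,
\[
\tau^\circ=\sum_ka_k\langle\chi\hat G_{U_k},e_k\rangle e_k.
\]
This curve is in the span. Indeed, each $U_k$ is a linear combination of the outcomes of step 3(a), the pair $(a_k,U_k)$ is constant between consecutive $\Lambda_i$, and $a_k=0$ for $|k|>C/h$. Since $\chi=1$ on the core, Parseval's identity bounds the loss on all cores by
\begin{equation}\label{eq:loss}
(1+o_*(1))\sum_jf(z_j)\sum_k\big|a_k\langle\chi\hat G_{U_k},e_k\rangle-\langle\chi\tau,e_k\rangle\big|^2,
\end{equation}
where the leading factor is not random.

\textit{Bounding the bias}\\
For large $N$, the boxes that meet the support of $\chi$ lie inside the cell. There, by \eqref{eq:score}, $\E_zU_k$ is within $C\Pi$ of
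\[
G_k(z)=\tau(z)+\int(\tilde u_k(v)-1)(\delta(z,v)-\tilde\delta(v))\,q(z,v)\,dQ(v).
\]
Assumption 4 gives $\int|\nabla^rG_k|^2\le C$. The number of distinct pairs $(a_k,U_k)$ is bounded in $N$, and $b_1=o(h)$. By \eqref{eq:ls}, up to a total expected squared error of $o(h^{2r})$, the bias of term $k$ in \eqref{eq:loss} is
\[
B_k=(a_k-1)\langle\chi\tau,e_k\rangle+a_k\int(\tilde u_k-1)\langle\chi(\delta-\tilde\delta)q,e_k\rangle\,dQ.
\]
This is zero for low $k$. For high $k$ we have $|\xi_k|\ge t_k\ge\eta$, and integration by parts gives
\[
h^{-r}|B_k|=|\xi_k|^{-r}\Big|(a_k-1)\langle\nabla^r(\chi\tau),e_k\rangle+a_k\int(\tilde u_k-1)\big\langle\nabla^r\{\chi(\delta-\tilde\delta)q\},e_k\big\rangle dQ\Big|.
\]
Let $\Gamma=\nabla^r(\tau-\tau_0)$ and $\Delta=\nabla^r(\delta-\delta_0)$. By Leibniz's rule,
\begin{align*}
\nabla^r(\chi\tau)&=\chi\Gamma+E_1,\\
\nabla^r\{\chi(\delta-\tilde\delta)q\}&=\chi\Delta\,q(z_j,\cdot)+E_2+E_3,
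\end{align*}
where $E_3=\chi\Delta\{q-q(z_j,\cdot)\}+\chi(\delta-\tilde\delta)\nabla^rq$. We make three simplifications. Each changes the terms by an amount whose squares sum to $o_*(1)$ over all $j$ and high $k$, because $|\xi_k|^{-r}$, $a_k$ and $\tilde u_k$ are bounded.
\begin{enumerate}
\item Drop $E_1$ and $E_2$. They consist of $\chi\nabla^r\tau_0$, $\chi q\nabla^r\delta_0$, and products in which $\tau$, $\delta$ and $q$ are each differentiated at most $r-1$ times. They have compact support, and their $z$-gradients are bounded in $L_2(dz\times Q)$ for fixed $J$. Their squared Fourier coefficients over $|\xi_k|\ge\eta$ therefore sum to $O(h^2)$.
\item Drop $E_3$. Its squared $L_2(dz\times Q)$ norm, summed over cells, is at most $C(J^{-2}+\|\tilde\delta-\delta\|^2)$.
\item Replace $\tilde u_k$ by $u_k$. Here we use \eqref{eq:u}, the Cauchy--Schwarz inequality in $v$, Parseval's identity and $\E|\Delta|^2\le C$.
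\end{enumerate}
Since $\E_{z_j}[u_k-1]=0$, we may then replace $\Delta$ by $\Delta^c=\Delta-\E_z\Delta$ without any error. By the Cauchy--Schwarz inequality, the square of the remaining term is at most
\[
|\xi_k|^{-2r}\Big\{\frac{(1-a_k)^2}\alpha+\frac{a_k^2\Var_{z_j}u_k}\beta\Big\}
\Big\{\alpha|\langle\chi\Gamma,e_k\rangle|^2+\beta\int|\langle\chi\Delta^c,e_k\rangle|^2q(z_j,\cdot)\,dQ\Big\}.
\]
By feasibility of $a_ku_k$, the first brace is at most $t_k^{2r}\le|\xi_k|^{2r}$. Sum over $k$ by Parseval's identity, and replace $f(z_j)$ and $q(z_j,\cdot)$ by their values at $z$. Assumptions 3 and 4 give
\begin{equation}\label{eq:bias}
h^{-2r}\sum_jf(z_j)\sum_k|B_k|^2\le\alpha L^2+\beta M^2+o_*(1).
\end{equation}

\textit{Bounding the variance}\\
Write $\langle\chi\hat G_U,e_k\rangle=\sum_i\varpi_{ik}U_i$. In the box that contains $Z_i$ we have $\varpi_{ik}=n^{-1}\varphi(Z_i)'\hat\Omega^{-1}\langle\chi\varphi,e_k\rangle$. These weights vanish outside the cell and satisfy $|\varpi_{ik}|\le C/n$. By Bessel's inequality,
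\[
\sum_i|\varpi_{ik}|^2=\frac1n\sum_{\text{boxes}}\big|\hat\Omega^{-1/2}\langle\chi\varphi,e_k\rangle\big|^2\le\frac{(1+o_*(1))J^{-\lambda}}{nf(z_j)}.
\]
Next,
\[
|U_k-(\delta+u_kR)|\le C\big(|\hat\psi-\psi|+|\tilde\delta-\delta|+|\tilde u_k-u_k|\big).
\]
By \eqref{eq:score}, \eqref{eq:u} and Assumption 2, it follows that $\Var_zU_k\le I_k+\zeta(z)$. Here $I_k=\omega(z_j)+\E_{z_j}[su_k^2]$, and $\zeta\ge0$ does not depend on $k$ and satisfies $\zeta(Z)=o_*(1)$. At most $Ch^{-\lambda}$ of the $a_k$ are nonzero. The variance part of the sum in \eqref{eq:loss} is thus at most
\[
\frac1{nJ^\lambda}\sum_j\sum_ka_k^2I_k+o_*(1)h^{2r}.
\]
For high $k$ we have $a_k^2I_k=\Psi_{z_j}(\alpha t_k^{2r},\beta t_k^{2r})$ and $t_k\ge|\xi_k|/(1+1/J)$. This is a bounded, nonincreasing function of $t_k$ with bounded support, so its Riemann sums converge uniformly. The low $k$ contribute at most $C_0\eta^\lambda h^{2r}$, where $C_0$ does not depend on $\eta$. By the choice of $z_j$, the variance part is at most
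\begin{equation}\label{eq:var}
h^{2r}\Big\{\iint\Psi_z\big(\alpha|\xi|^{2r},\beta|\xi|^{2r}\big)+C_0\eta^\lambda+o_*(1)\Big\}.
\end{equation}

\textit{Collecting terms}\\
By \eqref{eq:bias}, \eqref{eq:var} and \eqref{eq:rep},
\[
h^{-2r}\MISE(\tau^\circ)\le\Rc(\Sigma^*)+\varepsilon+C_0\eta^\lambda+o_*(1).
\]
Let $N\to\infty$, then $J\to\infty$, and then $\eta\to0$ and $\varepsilon\to0$. This proves the first claim.

For the second claim, take $u_k=\tilde u_k=1$ throughout and $a_k=(1-\sqrt\alpha\,t_k^r)_+$ for high $k$, and use \eqref{eq:repH} in place of \eqref{eq:rep}. Then $G_k=\tau$, and no derivative of $\delta$ or $q$ appears. The lower derivatives of $\tau$ are bounded in $L_2$ by interpolation between $\tau$ and $\nabla^r\tau$. Assumption 4 is therefore not needed.
\done

\subsection{Proof of Theorem 3}

Write $a=\E_zw$. For $0<t<1$, the constraint in $\Psi=\Psi_z(t^2,\rho t^2)$ is $(1-a)^2+\Var_z(w)/\rho\le t^2$.

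\textit{Part (i)}\\
The choice $w=1-t$ gives $\Sigma(\rho)\le\Sigma_H$. Letting $\rho\to0$ gives $\Sigma^*\le\Sigma_H$. Every feasible $w$ has $a\ge1-t$, and $\E_z[sw^2]\ge a^2/\E_z[1/s]$ by the Cauchy--Schwarz inequality. Hence $\Sigma(\rho)\ge\Sigma_O$.

For $0<t'<t$, the function $w=(1-t')u_0$ is feasible once $\rho$ is large. By dominated convergence, $\Sigma(\rho)\to\Sigma_O$ as $\rho\to\infty$. Fixing a large $\rho$ and letting $M/L\to0$ gives the limit.

\textit{Part (ii)}\\
Let $\kappa_z^2=\Var_z(s)/H(z)^2$, so that $\kappa^2=\int H\kappa_z^2\,dz/\Sigma_H$. Apply the Cauchy--Schwarz inequality for the quadratic form of Definition 1 to the minimizer $w$ and the constant $1$. This gives
\[
\sqrt{H\Psi}\ge aH+\Cov_z(s,w)\ge H\big\{1-(1-a)-\kappa_z\sqrt{\Var_zw}\big\}\ge H\big\{1-t\sqrt{1+\rho\kappa_z^2}\big\}.
\]
Integrating and using Jensen's inequality,
\[
\Sigma(\rho)\ge\int_\Zc H(z)(1+\rho\kappa_z^2)^{-\gamma/2}dz\ge\Sigma_H(1+\rho\kappa^2)^{-\gamma/2}.
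\]
So $\Sigma^*=\Sigma_H$ if $M/L\ge\kappa$.

Conversely, for small $\rho$ the function $w=a-\rho t(s-\E_zs)/H$ with $a=1-t\sqrt{1-\rho\kappa_z^2}$ is feasible. Uniformly in $t$ and $z$, its objective is
\[
a^2H-2a\rho t\kappa_z^2H+O(\rho^2)=H\{(1-t)^2-\rho\kappa_z^2\,t(1-t)\}+O(\rho^2).
\]
Hence $\Sigma(\rho)\le\Sigma_H(1-\gamma\rho\kappa^2/2)+O(\rho^2)$, and
\[
\Sigma^*\le\Sigma_H\Big\{1+\frac{\gamma\rho}2\Big(\frac{M^2}{L^2}-\kappa^2\Big)\Big\}+O(\rho^2).
\]
If $M/L<\kappa$, this is below $\Sigma_H$ for small $\rho$.

\textit{Part (iii)}\\
Use the submodel of Theorem 1 with $c=0$ and $g_{jk}=H(z_j)$. Then $g$ does not depend on $v$, so the constraint involving $M$ holds for every $M$. Also $\tau_\theta=\tau_0+g$, and the true score under $P_\theta$ has conditional variance $H(z)+o(1)$ uniformly.

The risk of an oracle AIPW smoother depends on the scores only through their conditional means and variances. It is therefore at least $1-o(1)$ times the risk of the same smoother in the model $\psi\,|\,Z\sim N(\tau_\theta(Z),H(Z))$. In this Gaussian model, the van Trees argument of Theorem 1 applies with $\ell=I=H$ and $K=0$.

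With $t=\sqrt\alpha|\xi|^r$, take $\varsigma^2=(1/t-1)_+/H$. Then $T_1=\alpha^{-1}\iint Ht(1-t)_+$ is proportional to $\alpha^{-1-\gamma/2}$, and we choose $\alpha$ so that $T_1=L^2$. By \eqref{eq:repH},
\[
T_0=\iint H(1-t)_+=\alpha L^2+\iint H(1-t)_+^2\ge\Rc(\Sigma_H).
\]
Truncating $\varsigma$ at a large constant gives a continuous plan with $T_1<L^2$ and almost the same $T_0$.

\textit{Part (iv)}\\
Let $Z$ be uniform, let $V$ be binary and independent of $Z$, and let $Y$ be an independent random sign. With probability $1-\epsilon$ let $p=1/2$, so that $s=4$. With probability $\epsilon<1/2$ let $p$ be such that $s=\epsilon^{-2}$. Then $\Sigma_H\ge1/\epsilon$.

For $\rho=1$ and $t^2\ge2\epsilon$, the function $w=\mathbf 1\{p=1/2\}/(1-\epsilon)$ is feasible and has objective at most $8$. For smaller $t$, use $\Psi\le\Sigma_H$. Hence $\Sigma^*\le C(1+\epsilon^{\gamma/2}\Sigma_H)$, where $C$ depends only on $\gamma$ and $M/L$. It follows that $\Sigma^*/\Sigma_H\to0$ as $\epsilon\to0$.
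\done

\end{document}
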